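\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\large\bf PELLET'S THEOREM AND THE INVERSE SPECTRAL PROBLEM FOR NONNEGATIVE MATRIX LAURENT POLYNOMIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We characterize the Laurent polynomials, in any number of variables, of the form $\det(I-B(z))$, where $B$ has nonnegative matrix coefficients, a strongly connected periodic graph, and spectral radius at most one at some positive point. The conditions are a Perron condition on the zeros and the positivity of the coefficients of $-\log\det(I-B)$. This is a two-sided, multivariate counterpart of the Boyle--Handelman theorem. With the number of phases unrestricted, it determines the characteristic polynomials of all irreducible periodic Markov chains on $\Z^d$ with bounded steps. It also decides when a bounded zero-free region of an irreducible polynomial, whose exponent differences generate $\Z^d$, is given exactly by an entrywise Pellet test applied to some determinantal representation. Finally, we show that only a topological obstruction can prevent Pellet's test from detecting a compact part of such a region for a matrix polynomial, up to stable unimodular equivalence.
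\vskip 0.15cm
\noindent{\bf AMS(MOS) subject classification:} 15A18, 15A29, 15B48, 30C15, 60J10
\end{abstract}

\section{Introduction}

The zeros of a polynomial can sometimes be separated by looking only at the moduli of its coefficients. The classical result of this kind is the following.

\begin{theorem}[Pellet, \cite{Pellet}]
Let $p(z)=\sum_{j=0}^n a_jz^j$ and suppose that $|a_k|t^k>\sum_{j\neq k}|a_j|t^j$ for $t_1<t<t_2$, where $0<t_1<t_2$. Then $p$ has $k$ zeros with $|z|\le t_1$ and none with $t_1<|z|<t_2$.
\end{theorem}

It was extended to matrix polynomials by Bini, Noferini and Sharify \cite{BNS} for the spectral norm and by Melman \cite{Melman} for all subordinate norms, and recently to analytic matrix-valued functions \cite{IMY}. Melman also noticed that one can do better than the scalar theorem by writing a scalar polynomial as the determinant of a matrix polynomial and applying the matrix theorem to it. He conjectured that a general method lies behind this observation. Our purpose is to find out how far it can go, for polynomials in any number $d$ of variables. In particular, when does some representation produce a zero-free region \emph{exactly}?

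Pellet's theorem is exact for polynomials that, after division by the dominant term, have the form $1-B(z)$, where $B$ is a Laurent polynomial with nonnegative coefficients. The same is true of $I-B(z)$ when
\[
B(z)=\sum_{\alpha\in\Z^d}B_\alpha z^\alpha,\qquad B_\alpha\in\R^{m\times m},\quad B_\alpha\ge 0\ \text{entrywise},
\]
provided that the test is applied entrywise. We will see that, for bounded zero-free regions of irreducible polynomials, this is essentially the only way in which exactness occurs. We are thus led to ask:
\begin{center}
\emph{Which Laurent polynomials are of the form $\det(I-B(z))$?}
\end{center}

This question is of interest in its own right. If $\sum_\alpha B_\alpha$ is stochastic, then $B$ describes a translation invariant Markov chain on $\Z^d\times\{1,\dots,m\}$ with $m$ phases, and $\det(I-B(z))$ is the characteristic polynomial of its Laplacian. For $d=1$ these chains include the quasi-birth-and-death (QBD) processes, whose analysis rests on the eigenvalues of a quadratic matrix polynomial \cite{BLM}.

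The one-sided question, for $B(z)=zA$ with a primitive real matrix $A$, was answered by Boyle and Handelman \cite{BH}: a Perron condition and conditions on the signs of the traces are necessary and sufficient. Kim, Ormes and Roush \cite{KOR} treated integer matrices, and Laffey \cite{Laffey} gave a constructive proof for positive traces; see \cite{BS} for an overview. For \emph{planar} periodic graphs, related inverse problems lead to Harnack curves \cite{KO,George}. We know of no characterization for general periodic graphs, even when $d=1$. The one-sided arguments work upward from the lowest power of $z$ and deal with one Perron root. Here there is no lowest power, and the Perron root is replaced by a convex hypersurface, which must be reproduced exactly.

Our main result, Theorem~\ref{main}, answers the question for all $d$ when the periodic graph of $B$ is strongly connected and the spectral radius of $B$ is at most one at some positive point. This covers all irreducible chains of the above type, with or without drift. Roughly stated, $f$ is such a determinant if and only if
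\begin{itemize}
\item[(i)] in the coordinates $\log|z_j|$, it has a bounded zero-free region, possibly shrunk to a point, whose boundary is touched only by nondegenerate positive zeros, and
\item[(ii)] $-\log f$ has a Laurent expansion there, all of whose coefficients are positive.
\end{itemize}
The precise conditions are in Definition~\ref{perron}. As consequences we obtain the possible spectra of irreducible QBD processes (Corollary~\ref{qbd}) and the cases in which the entrywise Pellet test can be made exact on a bounded region of an irreducible polynomial (Theorem~\ref{exact}).

If exactness is not required, the situation is different. Purbhoo \cite{Purbhoo} showed that every point of a zero-free region is detected by the scalar Pellet test for a suitable \emph{multiple} of the polynomial. For the polydisk, and more generally for matrix polyballs, contractive determinantal representations are the subject of \cite{GKVW}. We show in Theorem~\ref{approx} that, for every scalar polynomial, a determinantal representation without any additional zeros detects a given compact part of any zero-free region. For a matrix polynomial whose equivalence class is to be preserved there is a topological obstruction, which first appears when $d=3$.

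These are existence results. We give no bounds on the sizes of the matrices, and we do not propose the constructions as numerical methods.

Section~2 collects definitions and standard facts. The main theorem is proved in Section~3 and applied to Pellet's theorem in Section~4. Section~5 treats the variation in which only compact subsets are to be detected.

\section{Preliminaries}

All polynomials below are Laurent polynomials in $z=(z_1,\dots,z_d)$. The coefficient of $z^\alpha$ in $u$ is written $u_\alpha$ or $[u]_\alpha$, the spectral radius is $\rho$, and $\Log$ is the principal logarithm. For $w\in\C^d$ we put $e^w=(e^{w_1},\dots,e^{w_d})$. For a polynomial $f$ we always write
\[
F(w)=f(e^w),\qquad T_x=\{e^{x+i\theta}:\theta\in\R^d/2\pi\Z^d\}\quad(x\in\R^d).
\]

A \emph{gap} of $f$ is a connected component of the set of $x\in\R^d$ for which $f$ has no zeros on $T_x$, i.e., of the complement of the amoeba of $f$. Gaps are open and convex. On the tori over a gap we have $f=z^\kappa e^{-\ell}$, where $\ell$ is an absolutely convergent Laurent series and $\kappa\in\Z^d$ is the \emph{order} of the gap \cite{FPT}.

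\medskip\noindent{\bf Nonnegative matrix polynomials.}
We call $B=\sum B_\alpha z^\alpha$ \emph{nonnegative} if every $B_\alpha$ is entrywise nonnegative. Its graph has the vertex set $\Z^d\times\{1,\dots,m\}$, with an edge from $(\beta,i)$ to $(\beta+\alpha,j)$ whenever $(B_\alpha)_{ij}>0$. A nonnegative $B$ is \emph{connected} if this graph is strongly connected. We set
\[
\varrho_B(x)=\rho(B(e^x)),\qquad X_B=\{x\in\R^d:\varrho_B(x)\le1\}.
\]
The function $\varrho_B$ is convex \cite{Kingman}. We use the Perron--Frobenius theory in \cite[Ch.~8]{HJ}, including Wielandt's theorem: if $A\ge0$ is irreducible, $|C|\le A$ entrywise, and $\rho(A)$ is an eigenvalue of $C$, then $C=DAD^{-1}$ for a diagonal unitary $D$.

Let $B$ be connected and partition it as $B=\left(\begin{smallmatrix}a&b^T\\ c&B'\end{smallmatrix}\right)$ with $a$ scalar. The open convex set $\mathcal O=\{x:\rho(B'(e^x))<1\}$ contains $X_B$, because $B(e^x)$ is irreducible. (If $m=1$, then $\mathcal O=\R^d$.) On the tori over $\mathcal O$,
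\begin{equation}\label{schur}
\det(I-B)=\det(I-B')\,(1-G),\qquad G=a+\sum_{n\ge0}b^TB'^{\,n}c .
\end{equation}
The series $G$ has nonnegative coefficients and counts first returns to phase~1. At the point $e^x$, the nonnegative vector $v=(1,(I-B')^{-1}c)$ satisfies $Bv-v=(G-1)e_1$. Multiplying by the left Perron vector gives
\begin{equation}\label{sign}
\operatorname{sign}(\varrho_B(x)-1)=\operatorname{sign}(G(e^x)-1)\qquad(x\in\mathcal O).
\end{equation}

\medskip\noindent{\bf The Perron condition.}

\begin{definition}\label{perron}
A nonempty compact convex set $X\subset\R^d$ is a \emph{Perron set} of the real polynomial $f$ if the following conditions hold.
\begin{itemize}
\item[(P1)] Either $X$ has an interior, on which $F>0$, and $F=0$ on $\partial X$; or $X=\partial X$ is a single point, at which $F$ and $\nabla F$ vanish.
\item[(P2)] The only zeros of $f$ on the tori over $X$ are the points $e^x$, $x\in\partial X$.
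\item[(P3)] For $x\in\partial X$, the Hessian $\nabla^2F(x)$ is negative definite on $\nabla F(x)^\perp$.
\item[(P4)] Let $x_0$ be an interior point of $X$, or its only point. Then $F(x_0+i\theta)$ has a continuous logarithm $L(\theta)$ on $(\R^d/2\pi\Z^d)\setminus\{0\}$ with $\Im L(\theta)\to0$ as $\theta\to0$.
\end{itemize}
The \emph{trace coefficients} of $f$ on $X$ are the real numbers
\[
\ell_\alpha=-\frac1{(2\pi)^d}\int L(\theta)\,e^{-\alpha\cdot(x_0+i\theta)}\,d\theta\qquad(\alpha\in\Z^d).
\]
\end{definition}

If $X$ has an interior, then (P4) says that this interior is a gap of order zero, and $-\log f=\sum\ell_\alpha z^\alpha$ there. In this case $\nabla F\ne0$ on $\partial X$, since otherwise (P3) would make $F$ negative on a punctured neighborhood of a boundary point. In both cases $F$ is negative just outside $X$. Hence $X$ is a connected component of $\{F\ge0\}$, and two Perron sets of $f$ that intersect are equal.

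Let $u$ be real and analytic near the tori over $X$, have no zeros on them, and be positive at the points $e^x$. Conditions (P1)--(P3) are not affected when $f$ is multiplied by $u$, because at a zero of $F$ the Hessian restricted to $\nabla F^\perp$ is simply multiplied by the value of $u$.

\section{Generalized Boyle--Handelman theorem}

We need three lemmas. The first gives the necessary conditions.

\begin{lemma}\label{nec}
Let $B$ be connected with $X_B\ne\emptyset$. Then $X_B$ is a Perron set of $f=\det(I-B)$, all trace coefficients on it are positive, and its interior is $\{\varrho_B<1\}$.
\end{lemma}

\prf
Since the graph is strongly connected, the support of $G$ in (\ref{schur}) generates $\Z^d$ as a semigroup. In particular, for each $j$ and each sign there are $n$ and $c>0$ with $\varrho_B(x)^n\ge[B(e^x)^n]_{11}\ge ce^{\pm x_j}$. Therefore $X_B$ is compact.

The Hessian $\sum G_\alpha\alpha\alpha^Te^{\alpha\cdot x}$ of $G(e^x)$ is positive definite on $\mathcal O$, and $X_B=\{x\in\mathcal O:G(e^x)\le1\}$ by (\ref{sign}). Thus either $G(e^x)<1$ exactly on the nonempty interior of $X_B$, or $X_B$ is the single point at which $G(e^x)$ attains its minimum value $1$. This gives (P1) and (P3) for $1-G$, and also the last assertion. If $x\in X_B$ and $G(e^{x+i\theta})=1$, then $G(e^x)=1$ and $e^{i\alpha\cdot\theta}=1$ on the support of $G$. Hence $\theta\in2\pi\Z^d$, which is (P2). These properties pass to $f$, because $\det(I-B')=\exp(-\sum_n\operatorname{tr}B'^{\,n}/n)$ on the tori over $\mathcal O$.

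On $T_{x_0}$ we have $|G|\le1$, and
\[
L=-\sum_{n\ge1}\operatorname{tr}B'^{\,n}/n+\Log(1-G)
\]
satisfies (P4). In the case of a single point this uses that $1-G(e^{x_0+i\theta})$ is a positive definite quadratic form in $\theta$ plus $O(|\theta|^3)$. Now expand $\Log(1-tG)$ and let $t\uparrow1$. Since $|1-tG|\ge|1-G|/2$, dominated and monotone convergence give
\[
\ell_\alpha=\sum_{n\ge1}\frac{[\operatorname{tr}B'^{\,n}]_\alpha+[G^n]_\alpha}{n}>0 .
\]
\qed

The second lemma shows that positivity of the trace coefficients survives when a small constant is added to $f$. Its proof is a version of the asymptotic analysis of lattice Green functions (cf.\ \cite{NS}). It assumes no positivity, and it is uniform as the gap shrinks to a point.

\begin{lemma}\label{stab}
Let $X$ be a Perron set of $f$ with trace coefficients $\ell_\alpha$ of any signs. There are $\eps_0,R>0$ such that, for $0<\eps\le\eps_0$, the polynomial $f+\eps$ has a gap $\Omega_\eps\supset X$ on which $f+\eps=\exp(-\sum\ell^\eps_\alpha z^\alpha)$, where the $\ell_\alpha^\eps$ are real and
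\[
\ell^\eps_\alpha>0\quad\text{for }|\alpha|\ge R,\qquad \lim_{\eps\to0}\ell^\eps_\alpha=\ell_\alpha\quad\text{for every }\alpha .
\]
\end{lemma}

\prf
\emph{Step 1: the gap.}
By (P3) and compactness, there is $\nu>0$ such that $\nu\nabla F\nabla F^T-\nabla^2F$ is positive definite on $\partial X$. Then $\Phi=e^{-\nu F}$ has a positive definite Hessian $H(x)$ on $\partial X$. By Taylor's theorem we can choose a compact neighborhood $U$ of $\partial X$ and $r,c\in(0,1)$ such that $H$ is positive definite on $U$, $\nabla F\neq0$ on $U\setminus X$, and
\begin{equation}\label{local}
|\nu F(x+i\theta)|\le\tfrac12,\qquad \Re\Phi(x+i\theta)\le\Phi(x)-c|\theta|^2\qquad(x\in U,\ |\theta|\le r).
\end{equation}
If $X=\{x_0\}$, we also require $\Re F(x_0+i\theta)>0$ for $0<|\theta|\le r$.

By (P2), there are $\delta>0$ and a bounded open set $V\supset X$ with $\overline V\subset X\cup U$ such that $F<0$ on $\overline V\setminus X$ and
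\begin{equation}\label{far}
|F(x+i\theta)|\ge2\delta\quad\text{for }x\in\overline V,\ \text{unless }x\in U\text{ and }|\theta|<r/2 .
\end{equation}
Let $\eps\le\min(\delta,1/(2\nu))$ be so small that $F<-\eps$ on $\partial V$, and let $\Omega_\eps$ be the component of $\{x\in V:F(x)>-\eps\}$ that contains $X$. Its boundary lies in the open set $V\setminus X\subset U$, and $F=-\eps$ on it. For $x\in\Omega_\eps\cap U$ and $|\theta|\le r$, put
\[
s=e^{\nu\eps}-\Phi(x+i\theta).
\]
Then $\Re s>c|\theta|^2$ by (\ref{local}), so $F(x+i\theta)\ne-\eps$. Together with (\ref{far}), this shows that $\Omega_\eps$ is a gap of $f+\eps$.

For small $\eps$, the function $L+\Log(1+\eps/F)$ is a continuous logarithm of $F(x_0+i\theta)+\eps$ for $\theta\neq0$, and it equals $\Log(F+\eps)$ near $\theta=0$. It therefore extends continuously to $\theta=0$, and $\Omega_\eps$ has order zero. Let $L_\eps=-\sum\ell^\eps_\alpha e^{\alpha\cdot w}$ be the logarithm of $F(w)+\eps$ that is real for $w\in\Omega_\eps$. Since $\log|F(x_0+i\theta)|$ is integrable, dominated convergence gives $\ell^\eps_\alpha\to\ell_\alpha$.

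\emph{Step 2: isolating the singularity.}
From here on, constants are independent of $\eps$, $\alpha$, $x$ and $t$. For $\Re s>0$ let $J(s)=\int_1^\infty e^{-ts}\,dt/t$, and recall that $J(s)+\Log s$ extends to an entire function. Fix a smooth cutoff $\chi(\theta)$, supported in $|\theta|<r$ and equal to $1$ for $|\theta|\le r/2$.

Let $x\in\Omega_\eps\cap U$ and $|\theta|\le r$, and put $u=\nu(F+\eps)$. Then $|u|\le1$, and
\[
s/(F+\eps)=\nu e^{\nu\eps}(1-e^{-u})/u
\]
is analytic and nonzero on the disk $|u|\le 1$. It follows that $L_\eps+J(s)$ has uniformly bounded $\theta$-derivatives of each positive order for $|\theta|\le r$. For $|\theta|\ge r/2$, the same is true of $L_\eps$ by (\ref{far}), and of $\chi J(s)$ because $\Re s\ge cr^2/4$. Integrating $L_\eps+\chi J(s)$ by parts, we obtain for $a=|\alpha|>0$
\begin{equation}\label{coef}
\ell^\eps_\alpha e^{\alpha\cdot x}=\frac1{(2\pi)^d}\int\chi(\theta)J(s)e^{-i\alpha\cdot\theta}\,d\theta+O(a^{-d-1}).
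\end{equation}
As $|J(s)|\le J(c|\theta|^2)$, which is integrable, (\ref{coef}) remains valid for $x\in\partial\Omega_\eps$.

We now take for $x$ a point that maximizes $\alpha\cdot x$ on $\overline\Omega_\eps$. There $s=\Phi(x)-\Phi(x+i\theta)$, and $\alpha=\tau\nabla\Phi(x)$ for some $\tau>0$. Since $\nabla\Phi$ is bounded on $U$, we have $a/\tau=O(1)$. By Fubini's theorem,
\begin{equation}\label{heat}
\ell^\eps_\alpha e^{\alpha\cdot x}=\int_1^\infty k_t\,\frac{dt}t+O(a^{-d-1}),\qquad
k_t=\frac1{(2\pi)^d}\int\chi(\theta)\,e^{t(\Phi(x+i\theta)-\Phi(x))-i\alpha\cdot\theta}\,d\theta .
\end{equation}

\emph{Step 3: a local limit estimate.}
Put $\Psi(\theta)=\Phi(x+i\theta)-\Phi(x)-i\nabla\Phi(x)\cdot\theta$, $\omega=\alpha/a$, and
\[
y=a\,(t^{-1/2}-t^{1/2}/\tau).
\]
The substitution $\theta=\eta/\sqrt t$ gives
\[
k_t=\frac{t^{-d/2}}{(2\pi)^d}\int\chi(\eta/\sqrt t)\,e^{t\Psi(\eta/\sqrt t)}\,e^{-iy\,\omega\cdot\eta}\,d\eta .
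\]
For $t\ge1$ and $|\eta|\le r\sqrt t$, the function $t\Psi(\eta/\sqrt t)+\frac12\eta^TH\eta$ and its derivatives are $O(t^{-1/2}(1+|\eta|)^3)$. Both $\Re t\Psi(\eta/\sqrt t)$ and $-\frac12\eta^TH\eta$ are at most $-c|\eta|^2$. Moreover, $|\eta|\ge r\sqrt t/2$ wherever the cutoff differs from $1$. Hence
\[
\chi(\eta/\sqrt t)\,e^{t\Psi(\eta/\sqrt t)}-e^{-\eta^TH\eta/2}
\]
and its derivatives up to order $d+2$ are $O(t^{-1/2}e^{-c|\eta|^2/4})$ on $\R^d$. Taking Fourier transforms,
\begin{equation}\label{llt}
k_t=t^{-d/2}\,\Gamma(y)+O\big(t^{-(d+1)/2}(1+|y|)^{-d-2}\big),\qquad
\Gamma(y)=\frac{e^{-y^2\omega^TH^{-1}\omega/2}}{\sqrt{(2\pi)^d\det H}} .
\end{equation}

\emph{Step 4: integration over $t$.}
The map $t\mapsto y$ is decreasing from $(0,\infty)$ onto $\R$. With $\sigma(y)=(y^2+4a^2/\tau)^{1/2}$,
\[
\frac{dt}t=\frac{2\,|dy|}{\sigma(y)},\qquad t^{-1/2}=\frac{y+\sigma(y)}{2a}\le\frac{\sigma(y)}a .
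\]
Let $\sigma_1=\sigma(1)$. Then $1\le\sigma_1=O(\sqrt a)$ and $\sigma(y)\le(1+|y|)\sigma_1$. The error term in (\ref{llt}) therefore contributes $O(a^{-d-1}\sigma_1^d)$ to (\ref{heat}).

The main term is positive for every $t$. For large $a$, the range $1\le y\le2$ lies within $t\ge1$. In that range $\Gamma$ is bounded below, $t^{-1/2}\ge\sigma(y)/(2a)$, and $\sigma(y)\ge\sigma_1$. So, for some $c_1>0$,
\[
\ell^\eps_\alpha e^{\alpha\cdot x}\ge a^{-d}\sigma_1^{d-1}\big(c_1-O(\sigma_1/a)\big)=a^{-d}\sigma_1^{d-1}\big(c_1-O(a^{-1/2})\big),
\]
which is positive for $a\ge R$, with $R$ independent of $\eps$.
\qed

The third lemma is the construction. The bordered bidiagonal matrix at its end, and the idea of dividing $f$ by factors $1-q$ with $q$ nonnegative, come from \cite{KOR}. Order units in cones of Laurent polynomials were used for positivity problems by Handelman \cite{Handelman}. The main step here is to obtain a finite matrix from infinite two-sided series without changing the determinant.

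\begin{lemma}\label{constr}
Let $f$ be a real polynomial and $\eps>0$. Suppose that $f+\eps$ has a gap $\Omega$ on which $f+\eps=e^{-\ell}$, where all coefficients of the series $\ell$ are positive, and that $F(x_0)\ge0$ for some $x_0\in\Omega$. Then $f=\det(I-B)$ for a connected $B$ with $x_0\in X_B$.
\end{lemma}

\prf
\emph{Step 1: a polynomial $q$.}
The series $g=\eps e^{\ell}$ of $\eps/(f+\eps)$ on $\Omega$ has positive coefficients. We claim that $\sum g_\alpha e^{\alpha\cdot x}=\infty$ for $x\notin\Omega$. Otherwise, by convexity, this sum would be bounded on the segment from $x_0$ to $x$. Then $1/(f+\eps)$ would be bounded on the tori over the part of the segment lying in $\Omega$. This is impossible, since $f+\eps$ has a zero over each point of $\partial\Omega$.

Let $q$ be the truncation of $g/2$ to a finite set of exponents containing $0$ and $\pm e_1,\dots,\pm e_d$. The sets $\{x:q(e^x)\le1\}$ are compact and decrease as the set of exponents grows. By the claim, their intersection lies in the open set $\Omega$. We can therefore fix $q$ so that
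\begin{equation}\label{inside}
\{x:q(e^x)\le1\}\subset\Omega .
\end{equation}
Note that $q(e^{x_0})\le\frac12$, because $F(x_0)\ge0$.

\emph{Step 2: a Banach algebra.}
Define
\[
w(\alpha)=\inf\{1/[q^n]_\alpha:\ n\ge0,\ [q^n]_\alpha>0\}.
\]
Then $e^{\alpha\cdot x_0}\le w(\alpha)<\infty$, $w(0)=1$, and $w(\alpha+\beta)\le w(\alpha)w(\beta)$. The complex series with $\|u\|=\sum|u_\alpha|w(\alpha)<\infty$ thus form a commutative Banach algebra $W$, and they converge absolutely on $T_{x_0}$.

A character of $W$ is evaluation at a point of some $T_x$ with $e^{\alpha\cdot x}\le w(\alpha)$ for all $\alpha$. Each of the $O(n^d)$ terms of $q^n$ is then at most $1$ at $e^x$. Hence $q(e^x)\le1$, and $x\in\Omega$ by (\ref{inside}). By Gelfand's theorem, $f+\eps$ is invertible in $W$. Comparing Fourier coefficients on $T_{x_0}$, we find that $g\in W$. Furthermore,
\[
z_j\partial_j\ell=-(z_j\partial_jf)/(f+\eps)\in W\qquad(j=1,\dots,d),
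\]
so that $\ell\in W$, and $f+\eps=e^{-\ell}$ holds in $W$.

Let $\mathcal P$ be the set of scalar polynomials with nonnegative coefficients, and let $\mathcal K=\mathcal P+(1-q)\mathcal P$. This cone is closed under multiplication by $\mathcal P$. For every real polynomial $u$ and every $\delta>0$,
\begin{equation}\label{unit}
\|u\|<\delta\quad\Longrightarrow\quad\delta+u\in\mathcal K .
\end{equation}
Indeed, for all $n$ and $\alpha$,
\[
1-[q^n]_\alpha z^\alpha=(1-q)(1+q+\dots+q^{n-1})+(q^n-[q^n]_\alpha z^\alpha)\in\mathcal K .
\]
Choose $n_\alpha$ with $\sum|u_\alpha|/[q^{n_\alpha}]_\alpha<\delta$ and add these relations, multiplied by $|u_\alpha|/[q^{n_\alpha}]_\alpha$. This shows that $\delta-\sum|u_\alpha|z^\alpha\in\mathcal K$, which implies (\ref{unit}).

\emph{Step 3: a polynomial $p$.}
Let $p\in\mathcal P$ be a truncation of $\ell/n$, and put $h=(1-p)^n$. By taking first the truncation and then $n$ large, we can make $\|p\|<\frac12$ and $h$ arbitrarily close to $e^{-\ell}=f+\eps$ in $W$. Then
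\[
N=1-q-f/h\in W
\]
is arbitrarily close to $1-q-f/(f+\eps)=g-q$. The series $g-q$ has positive coefficients. Denote its constant term by $3\delta$, and fix $p$ and $n$ so that $\|N-(g-q)\|<\delta$. By (\ref{unit}), every truncation $N'$ of $N$ that retains the constant term satisfies
\begin{equation}\label{trunc}
N'-2\delta\in\mathcal K .
\end{equation}

\emph{Step 4: an exact identity.}
Consider the larger cone
\[
\mathcal C=\mathcal P+\sum_{j=0}^n(1-q)(1-p)^j\,\mathcal P .
\]
We claim that $(1-p)^j\mathcal K\subset\mathcal C$ for $0\le j\le n$. This is clear for $j=0$. For $j\ge1$, we have $(1-p)^j(1-q)\mathcal P\subset\mathcal C$ by definition. Also $(1-p)^j\mathcal P\subset(1-p)^{j-1}\mathcal K$, because $1-p\in\mathcal K$ by (\ref{unit}). The claim follows by induction. Since also $\frac12-p\in\mathcal K$,
\begin{equation}\label{hbound}
h-2^{-n}=\sum_{j=0}^{n-1}2^{\,j+1-n}(1-p)^j\left(\tfrac12-p\right)\in\mathcal C .
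\end{equation}

Put $\eta=2^{-n}\delta$ and choose $N'$ so that $\|h(N-N')\|<\eta$. Since $hN=(1-q)h-f$ is a polynomial, so is $h(N-N')$. In the identity
\[
hN-\eta=h\,(N'-2\delta)+2\delta\,(h-2^{-n})+\big(\eta+h(N-N')\big),
\]
the three terms on the right lie in $\mathcal C$: the first by (\ref{trunc}) and the claim, the second by (\ref{hbound}), and the third by (\ref{unit}). Consequently, there are $a_0,\dots,a_n,b\in\mathcal P$, with $b\ne0$, such that
\begin{equation}\label{identity}
f=(1-q)(1-p)^n-\sum_{j=0}^na_j(1-q)(1-p)^{n-j}-b .
\end{equation}

\emph{Step 5: the matrix.}
Define the $(n+2)\times(n+2)$ matrix
\[
B=\begin{pmatrix}
a_0&1&&&\\
a_1&p&1&&\\
\vdots&&\ddots&\ddots&\\
a_n&&&p&1\\
b&&&&q
\end{pmatrix}.
\]
Every phase leads to and from the last one, because $b\ne0$. In the last phase all steps $\pm e_j$ are available. Hence $B$ is connected. In (\ref{schur}) we have
\[
\det(I-B')=(1-p)^n(1-q),\qquad G=\sum_{j=0}^n\frac{a_j}{(1-p)^j}+\frac b{(1-p)^n(1-q)},
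\]
so that $\det(I-B)=f$ by (\ref{identity}). Finally, $p$ and $q$ are at most $\frac12$ at $e^{x_0}$. Therefore $x_0\in\mathcal O$, and $F(x_0)\ge0$ implies $G(e^{x_0})\le1$. By (\ref{sign}), $x_0\in X_B$.
\qed

We can now prove the main theorem.

\begin{theorem}[Generalized Boyle--Handelman theorem]\label{main}
Let $f$ be a real Laurent polynomial in $d\ge1$ variables, and let $X\subset\R^d$ be nonempty. The following are equivalent.
\begin{itemize}
\item[(a)] There is a connected nonnegative matrix polynomial $B$, of some size, with $f=\det(I-B)$ and $X_B=X$.
\item[(b)] $X$ is a Perron set of $f$, and $\ell_\alpha>0$ for every $\alpha\in\Z^d$.
\end{itemize}
In (a), $B$ can be chosen to contain only the monomials $1,z_1^{\pm1},\dots,z_d^{\pm1}$. It can, in addition, be chosen with $\sum_\alpha B_\alpha$ stochastic if and only if $0\in\partial X$.
\end{theorem}

\prf
Lemma~\ref{nec} shows that (a) implies (b). Assume (b). By Lemma~\ref{stab}, for small $\eps$ we have $\ell^\eps_\alpha>0$ for $|\alpha|\ge R$, and also for the finitely many other $\alpha$, since $\ell_\alpha^\eps\to\ell_\alpha>0$. Lemma~\ref{constr}, with $\Omega=\Omega_\eps$ and $x_0\in X$, provides a connected $B$ with $\det(I-B)=f$ and $x_0\in X_B$. By Lemma~\ref{nec}, $X_B$ is a Perron set of $f$. It meets $X$, and so $X_B=X$.

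Next, replace every edge with a longer displacement by a path of unit steps through new phases, with the same total weight. Connectedness is preserved, and so is the determinant, as one sees by taking the Schur complement of the new phases. A positive vector $v$ with $B(e^{x_0})v\le v$ extends to the new phases. Thus $x_0\in X_B$ still holds, and again $X_B=X$.

By Lemma~\ref{nec}, $\varrho_B(0)=1$ if and only if $0\in\partial X$. In that case, conjugation by the diagonal matrix formed from the right Perron vector makes $\sum B_\alpha$ stochastic.
\qed

\noindent{\bf Remarks.}
{\bf (1)} The determinant is $f$ itself, with no additional factor and no rescaling. Since $\ell_0$ is minus the logarithmic Mahler measure of $f$ on $T_{x_0}$, the condition $\ell_0>0$ only restricts the normalization of $f$.
\newline{\bf (2)} For stochastic $B$, the gradient $\nabla\varrho_B(0)$ is the drift of the chain. So $X$ is a single point for chains without drift, and it has an interior otherwise.

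\medskip
Without the sign conditions, only the determinant is lost, and not the set $X$.

\begin{corollary}
If $X$ is a Perron set of $f$, then there is a connected $B$ such that $X_B=X$ and $f$ divides $\det(I-B)$. In particular, the nonempty sets $X_B$ with $B$ connected are exactly the Perron sets of real polynomials.
\end{corollary}

\prf
Letting $\eps\to0$ in Lemma~\ref{stab} gives $\ell_\alpha\ge0$ for $|\alpha|\ge R$. We may assume that $R>1$. Choose $u\in\mathcal P$ with $u_\alpha>|\ell_\alpha|$ for $|\alpha|<R$, and choose $n$ with $u(e^x)<n$ on $X$. Then $X$ is a Perron set of $(1-u/n)^nf$. Its trace coefficients are
\[
\ell_\alpha+u_\alpha+\sum_{k\ge2}\frac nk\,[(u/n)^k]_\alpha>0,
\]
so Theorem~\ref{main} applies. The second assertion follows with Lemma~\ref{nec}.
\qed

For $d=1$ the conditions become explicit. Call a nonempty list $(\lambda_1,\dots,\lambda_r)$ of nonzero complex numbers \emph{admissible} if $\lambda_1>|\lambda_i|$ for $i>1$ and $\sum_i\lambda_i^k>0$ for all $k\ge1$.

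\begin{corollary}[Spectra of QBD processes]\label{qbd}
A multiset consists of the finite nonzero eigenvalues of a matrix polynomial
\[
zI-B_{-1}-B_0z-B_1z^2,
\]
of some size, with $B_{-1}z^{-1}+B_0+B_1z$ connected and $B_{-1}+B_0+B_1$ stochastic, if and only if it has the form $\{\lambda_1,\dots,\lambda_r,1/\mu_1,\dots,1/\mu_s\}$, where the lists $(\lambda_i)$ and $(\mu_j)$ are admissible and $\max(\lambda_1,\mu_1)=1$.
\end{corollary}

\prf
For $d=1$, conditions (P1)--(P4) say that $f$ is real and
\[
f=c\prod_i(1-\lambda_i/z)\prod_j(1-\mu_jz),\qquad X=[\log\lambda_1,-\log\mu_1],
\]
where $c>0$, the numbers $\lambda_1$ and $\mu_1$ are positive and strictly dominate their lists, and $\lambda_1\mu_1\le1$. The trace coefficients are $\ell_0=-\log c$, $\ell_{-k}=\sum\lambda_i^k/k$, and $\ell_k=\sum\mu_j^k/k$ for $k\ge1$. Moreover, $0\in\partial X$ means that $\max(\lambda_1,\mu_1)=1$. Now apply Theorem~\ref{main}. For sufficiency take $c=\frac12$; the polynomial $f$ is real because the power sums are real.
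\qed

\section{Scalar polynomials as matrix polynomials}

Let $E=\sum E_\alpha z^\alpha$ have complex square coefficients, and let $|E|=\sum|E_\alpha|z^\alpha$, with moduli taken entrywise. The \emph{Pellet domain} of $I-E$ is the open convex set
\[
\Pi(E)=\{x\in\R^d:\rho(|E|(e^x))<1\}.
\]
For $x\in\Pi(E)$, there is a weighted $\infty$-norm in which $\|E(z)\|<1$ on $T_x$. Hence a nonempty $\Pi(E)$ lies in a gap of $\det(I-E)$, and this gap has order zero.

For a matrix polynomial $P=\sum A_jz^j$ in one variable with $A_k$ invertible, take $E=I-z^{-k}A_k^{-1}P$. For scalars, $\Pi(E)$ is Pellet's interval in logarithmic coordinates. For matrices, it contains the intervals given by \cite[Theorem~3.3]{Melman} for all weighted $1$- and $\infty$-norms.

In one variable every gap is the Pellet domain of a diagonal matrix of normalized linear factors. An irreducible polynomial in several variables cannot be split in this way. For it we have the following result, in which the assumption on the exponents only excludes polynomials supported on a coset of a smaller lattice.

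\begin{theorem}[Exactness of Pellet's test]\label{exact}
Let $f$ be an irreducible complex Laurent polynomial whose exponent differences generate $\Z^d$, and let $\Omega$ be a bounded gap of $f$. Call $E$ a representation of $f$ if $\det(I-E)=cz^\kappa f$ for some $c\ne0$ and $\kappa\in\Z^d$. The following are equivalent.
\begin{itemize}
\item[(a)] Some representation satisfies $\Pi(E)=\Omega$.
\item[(b)] For some representation, $\Pi(E)\subset\Omega$ and the closure of $\Pi(E)$ meets $\partial\Omega$.
\item[(c)] There are $c\ne0$, $\kappa\in\Z^d$ and $\zeta\in T_0$ such that $cz^\kappa f(\zeta_1z_1,\dots,\zeta_dz_d)$ is real and has the Perron set $\overline\Omega$, with positive trace coefficients.
\end{itemize}
\end{theorem}

\prf
Clearly (a) implies (b). If (c) holds, take $B$ from Theorem~\ref{main} and set $E(z)=B(\zeta^{-1}z)$. Then $|E|=B$, and $\Pi(E)=\Omega$ by Lemma~\ref{nec}.

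Assume (b). Permute $E$ to block triangular form, with diagonal blocks $E^{(i)}$ that are irreducible or zero. As $f$ is irreducible, all but one of the determinants $\det(I-E^{(i)})$ are monomials. The remaining block is itself a representation of $f$. Its Pellet domain contains $\Pi(E)$, and therefore lies in $\Omega$. So we may assume that $B=|E|$ is irreducible at positive points.

Let $x\in\partial\Omega$ lie in the closure of $\Pi(E)$, and let $\zeta e^x\in T_x$ be a zero of $f$. Then $E(\zeta e^x)$ has the eigenvalue $1$, while $\varrho_B(x)\le1$. Hence $\varrho_B(x)=1$, and Wielandt's theorem gives $E(\zeta e^x)=DB(e^x)D^{-1}$. This is equality in the triangle inequality for every entry. It forces $\zeta^\alpha E_\alpha=DB_\alpha D^{-1}$ for every $\alpha$, and thus $\det(I-B(z))=cz^\kappa f(\zeta z)$, with a new constant $c$.

It remains to show that $B$ is connected. Let $\Sigma$ be the semigroup of displacements of walks from phase~1 to itself. Since $B(e^x)$ is irreducible, $x\in\Pi(E)$ if and only if $\sum_n[B(e^x)^n]_{11}<\infty$. If $\Sigma$ lay in a half-space $\{\alpha\cdot y\le0\}$, then $\Pi(E)$ would contain a ray in the direction $y$, contrary to the boundedness of $\Omega$. So for each $\alpha\in\Sigma$, the vector $-\alpha$ is a nonnegative rational combination of elements of $\Sigma$. Then $-k\alpha\in\Sigma$ for some $k\ge1$, and $\Sigma$ is a group.

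This group contains the displacement of every cycle, since that displacement is the difference of two elements of $\Sigma$. It therefore contains all exponents of $\det(I-B)$, so that $\Sigma=\Z^d$ and $B$ is connected. By Lemma~\ref{nec}, $X_B$ is a Perron set with positive trace coefficients. Its interior is a gap that meets $\Omega$, and so it equals $\Omega$.
\qed

\noindent\underline{\bf Example 1}

\medskip\noindent
Consider
\[
f=1-\tfrac15\left(z_1+z_2+z_1^{-1}+z_2^{-1}\right)+\tfrac1{25}z_1z_2
=\det\left(I-\begin{pmatrix}\frac15z_1&1\\[2pt] \frac15(z_1^{-1}+z_2^{-1})&\frac15z_2\end{pmatrix}\right).
\]
On the tori $|z_1|=|z_2|=t$, the scalar test requires $\frac25(t+1/t)+t^2/25<1$, which holds approximately for $0.51<t<1.62$. The matrix shown is nonnegative and connected. Its Pellet domain is therefore the entire gap, which on these tori is approximately $0.49<t<3.24$.

\section{Variation for compact subsets of a gap}

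We now ask only that a given compact part of a gap be detected. We also allow the data to be a matrix polynomial $P$, to be changed only by bordering with an identity matrix and multiplying by \emph{unimodular} matrices, i.e., matrix polynomials whose determinant is a nonzero monomial. These operations preserve the zeros of $\det P$ in $(\C\setminus\{0\})^d$, as well as the cokernel of $P$.

We use three standard facts. An elementary matrix differs from $I$ in one off-diagonal entry.
\begin{itemize}
\item[(F1)] After bordering with an identity matrix, a unimodular matrix is a product of elementary matrix polynomials and a matrix $\diag(cz^\kappa,1,\dots,1)$ \cite{BHS}.
\item[(F2)] Let $W$ be a commutative unital complex Banach algebra. An element of $GL_m(W)$ lies in the identity component if its Gelfand transform is null-homotopic \cite{Arens}.
\item[(F3)] Every element of the identity component of $SL_m(W)$ is a product of elementary matrices \cite[\S7]{Milnor}.
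\end{itemize}

\begin{theorem}\label{approx}
Let $P$ be a complex square matrix Laurent polynomial, $\Omega$ a gap of $\det P$, $C\subset\Omega$ a nonempty compact set, $x_0\in C$, and $0<\eta\le1$. The following are equivalent.
\begin{itemize}
\item[(a)] There are $k\ge0$ and unimodular $U,V$ such that $U(P\oplus I_k)V=I-E$, with $\sum_\alpha\|E_\alpha\|_\infty e^{\alpha\cdot x}<\eta$ for all $x\in C$.
\item[(b)] For some $k\geq0$ and $\kappa\in\Z^d$, the map $P\oplus I_k$ from $T_{x_0}$ into the invertible matrices is homotopic to $\diag(z^\kappa,1,\dots,1)$.
\end{itemize}
Condition (b) always holds if $P$ is scalar or if $d\le2$.
\end{theorem}

\prf
If (a) holds, then $I-tE$, $0\le t\le1$, is a homotopy from $I$ to $I-E$ on $T_{x_0}$. Elementary matrices are null-homotopic, so (b) follows from (F1), applied to $U^{-1}$ and $V^{-1}$.

Assume (b). After bordering $P$ and multiplying its first row by $z^{-\kappa}$, we may assume that $P$ is null-homotopic on $T_{x_0}$. Then $\det P=e^{-\ell}$ on $\Omega$. We may also assume that $C$ is a polytope in $\Omega$. Let $W$ be the Banach algebra of series with
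\[
\|u\|=\sum_\alpha|u_\alpha|\max_{x\in C}e^{\alpha\cdot x}<\infty .
\]
It contains $\ell$. Its maximal ideal space is the union of the tori over $C$, which deformation retracts onto $T_{x_0}$.

Border $P$ until its size $m\ge2$ satisfies $e^{\|\ell\|/m}-1<\eta$. The matrix $S=e^{\ell/m}P$ has determinant $1$, and by (F2) it can be joined to $I$ in $GL_m(W)$. Dividing the first row of each matrix on this path by its determinant gives a path in $SL_m(W)$. By (F3), $S^{-1}$ is a product of elementary matrices over $W$.

Truncating their entries produces matrix polynomials $U$ with $\det U=1$ that converge to $S^{-1}$ over $W$. Then $UP\to e^{-\ell/m}I$. Since $\|1-e^{-\ell/m}\|<\eta$, we obtain (a) with $V=I$.

For the last assertion, write $P=\diag(\det P,1,\dots,1)P_1$ on $T_{x_0}$. The scalar function $\det P$ is homotopic to a monomial. If $P$ is scalar, then $P_1=1$. If $d\le2$, then $P_1$ is null-homotopic, because $SL_m(\C)$ is $2$-connected.
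\qed

\noindent{\bf Remarks.}
{\bf (1)} In (a) we have $C\subset\Pi(E)$. Thus every compact subset of every gap of a scalar polynomial is detected by some representation. If $f$ and $\Omega$ are as in Theorem~\ref{exact} and condition (c) there fails, then such Pellet domains exhaust $\Omega$, but none of them reaches $\partial\Omega$.
\newline{\bf (2)} The proof makes the matrix close to $(\det P)^{1/m}I$. This agrees with the numerical observation in \cite{Melman} that representations work best when the polynomial is spread evenly over the matrix. Fact (F1) is used in a similar way by Read \cite{Read} to rule out topologically nontrivial bands with compactly supported Wannier functions.

\medskip
\noindent\underline{\bf Example 2}

\medskip\noindent
Condition (b) can fail when $d=3$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let
\[
P(z)=\Big(-2+\sum_{j=1}^3\frac{z_j+z_j^{-1}}2\Big)I+\sum_{j=1}^3\frac{z_j-z_j^{-1}}2\,\sigma_j .
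\]
On $T_0$ we have $\det P=(\sum\cos\theta_j-2)^2+\sum\sin^2\theta_j>0$, and $P/\sqrt{\det P}$ maps $T_0$ to $SU(2)$. The identity matrix has the single regular preimage $\theta=0$, so this map has degree $\pm1$. The inclusion $SU(2)\subset SU(m)$ is an isomorphism on third homology, so the map remains essential after bordering. Since $\det P>0$, condition (b) could only hold with $\kappa=0$, and it therefore fails.

Hence no matrix polynomial obtained from $P$ by the operations of this section satisfies Pellet's condition on $T_0$. Nevertheless, the scalar polynomial $\det P$ has another representation that does.

\end{document}
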